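# Deep ReLU networks – a short proof of the injectivity capacity upper bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stojnic showed that a deep ReLU network with Gaussian weights is typically injective whenever an auxiliary problem, the *random dual*, has a positive value. He then bounded the injectivity capacity by solving a numerical saddle point problem for each depth. We give a short, self-contained proof of his theorem for all depths at once, with no min-max theorem and no Lagrange multipliers. One elementary inequality then replaces the saddle point computations. It bounds the weak capacity by $7.76$ and the strong capacity by $11.63$ at every fixed depth, which improves all of the original multilayer bounds.

**Index Terms: Injectivity; Deep ReLU networks; Gaussian comparison.**

## 1 Introduction

A ReLU network loses information when some input activates too few neurons. For Gaussian weights, Stojnic [1] expressed the existence of such an input as a min-max problem, with one vector of multipliers per layer. He compared it with a random dual through Gordon's theorem. The dual is a weighted sum of one term per layer, and these terms are coupled. At depth $l$, evaluating it takes a saddle point problem in $3l-1$ parameters.

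We keep one constraint per layer and do not add the constraints up. Each equation $z=Av$ is replaced by the requirement that $z$ lie in a certain random ball, at the cost of a factor $2$ in probability. The theorem of [1] follows because a sum of nonpositive terms is nonpositive. The capacity bounds follow because the normalized radii of these balls do not grow, to leading order, from one layer to the next.

## 2 Mathematical preliminaries, related work, and contributions

We write $|z|$ for the Euclidean norm, $z_+$ for the coordinatewise positive part, and $\|z\|_0$ for the number of nonzero coordinates. The depth $l$ is fixed. The widths satisfy $m_0=n$ and $m_i/n\to\alpha_i\in(0,\infty)$ as $n\to\infty$. "With high probability" (whp) means with probability tending to $1$.

All entries of $A^{(i)}\in\mathbb R^{m_i\times m_{i-1}}$, $g^{(i)}\in\mathbb R^{m_i}$ and $h^{(i)}\in\mathbb R^{m_{i-1}}$, $1\le i\le l$, are independent standard normals. The network and its number of active outputs are
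$$
F_0(x)=x,\qquad F_i(x)=\big(A^{(i)}F_{i-1}(x)\big)_+,\qquad N(x)=\|F_l(x)\|_0 .
$$

We use the two notions of injectivity from [1, Section 3] and label them by a parameter $\kappa$.

- **Strong** ($\kappa=2$): whp $F_l$ is injective on $\mathbb R^n$.
- **Weak** ($\kappa=1$): for any prescribed input $\bar x$, whp no $x\ne\bar x$ has $F_l(x)=F_l(\bar x)$.

The sequence $\alpha_1,\dots,\alpha_{l-1}$ is *admissible* if $F_{l-1}$ is injective in the sense under consideration. Its *injectivity capacity* is the infimum of the $\alpha_l$ for which $F_l$ is injective in that sense.

### 2.1 Related prior work

$\star$ *One layer.* Puthawala et al. [2] gave the first bounds for a Gaussian layer. Maillard et al. [3] derived the upper bound $7.65$ from Gordon's theorem and predicted the value $6.698$; see also [4]. Xie [5] established a sharp threshold and a variational formula for it. For $l=1$, our Theorem 2 is a version of the bound in [3].

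$\star$ *Several layers.* Paleka [6, Theorem 5.1] treated networks that expand once and then keep their width. As we recall it, the expansion required there grows with the depth. Matzberger and Prochno [7] study noisy recovery in such networks. The closest work is [1], and we know of no other proof of its main theorem. We take from [1] the reduction to counting active outputs, the form of the dual terms, and the idea of comparing one matrix at a time.

$\star$ *Gaussian comparison.* Lemma 2 below can also be deduced from Gordon's theorem [8], so we do not claim it as a new inequality. We prove it directly by the interpolation method of Slepian and Kahane [9]; see [10] for an earlier vector-valued inequality of this type. Removing an auxiliary Gaussian at the cost of a factor $2$ is a device from [11]. Min-max comparisons for several independent matrices appear in [12]. Montanari and Zhou [13] use Gordon's theorem in a related way, to bound the distance from $Av$ to a Gaussian sample.

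### 2.2 Our contributions

- Theorem 1 is the main theorem of [1], which is stated there for two layers (Theorem 1) and three layers (Theorem 2). We prove it for every $l$ and both notions of injectivity, together with an inequality valid for finite $n$. The only analytic tool is Gaussian integration by parts.
- Theorem 2 gives the capacity bounds. It needs no Lagrangian, numerical integration or numerical optimization, and its constants do not depend on the depth.

| Capacity bound | [1], $l=2$ | [1], $l=2$, lifted | [1], $l=3$ | [1], $l=4$ | Theorem 2, every $l$ |
|---|---|---|---|---|---|
| weak | 8.267 | 8.264 | 9.49 | 10.124 | **7.76** |
| strong | 12.35 | 12.183 | 17.13 | – | **11.63** |

We do not reprove the supplementary lifted criterion [1, Theorem 3], but we improve both bounds drawn from it. The one-layer value $6.7004$ quoted in [1] comes from [4] and is not used here.

## 3 Multi-layer ReLU NN

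A *path* is a tuple $(x,z_1,\dots,z_l)$ with $x\in\mathbb R^n$, $|x|=1$ and $z_i\in\mathbb R^{m_i}$. Given a path, put $v_0=x$, $v_i=(z_i)_+$, and
$$
p_i=\big|A^{(i)}v_{i-1}-z_i\big|,\qquad
d_i=\big|\,|v_{i-1}|\,g^{(i)}-z_i\big|+h^{(i)}\cdot v_{i-1}.
$$
The path is *exact* if every $p_i=0$, and *dual* if every $d_i\le0$. Let $\mathcal B$ be the closed set of paths with $\|v_l\|_0<\kappa n$, and define
$$
f_{rp}=\inf_{\mathcal B}\sum_{i=1}^l n^{-i/2}p_i,\qquad
f_{rd}=\inf_{\mathcal B}\sum_{i=1}^l n^{-i/2}d_i. \tag{1}
$$
These are the random primal and the random dual of [1], where each norm is written as a maximum over a sphere.

### 3.1 Algebraic injectivity representation

**Lemma 1.**

*(a) $f_{rp}>0$ if and only if $\mathcal B$ contains no exact path, that is, if and only if $N(x)\ge\kappa n$ for all $x\neq0$.*

*(b) If $\alpha_1,\dots,\alpha_{l-1}$ is admissible and $f_{rp}>0$ whp, then the network is injective (strongly for $\kappa=2$, weakly for $\kappa=1$).*

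*Proof.* (a) A bound on the first sum in (1) bounds $z_1,\dots,z_l$ in turn, so its infimum is attained. This gives the first equivalence. The second follows from the positive homogeneity of $F_l$.

(b) Work on the event $f_{rp}>0$, where only the input $0$ has output $0$. Suppose that $\bar x\ne0$ and $F_l(x)=F_l(\bar x)$, and put $w=F_{l-1}(x)-F_{l-1}(\bar x)$. By admissibility it suffices to show that $w=0$. Each of the $N(\bar x)\ge\kappa n$ rows of $A^{(l)}$ that is active at $\bar x$ is orthogonal to $w$.

Condition on the first $l-1$ layers. The range of $F_{l-1}$ is covered by finitely many subspaces $V$ of dimension at most $n$, one for each activation pattern. A square Gaussian matrix is almost surely invertible. Hence, for any fixed subspace $W$, almost surely no nonzero vector of $W$ is orthogonal to $\dim W$ rows of $A^{(l)}$.

In the strong case, $w$ lies in one of the finitely many spaces $V+V'$. These have dimension at most $2n$, so $w=0$.

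In the weak case, $w$ lies in one of the spaces $V+\mathbb R F_{l-1}(\bar x)$. These have dimension at most $n+1$, so $w=0$ unless $N(\bar x)=n$. That event has probability $O(n^{-1/2})$, because $N(\bar x)$ is conditionally either $0$ or $\mathrm{Binomial}(m_l,\frac12)$. ∎

### 3.2 Determining the random dual

A set is *$\sigma$-compact* if it is a countable union of compact sets. The existence events below are projections of such sets and are therefore measurable.

**Lemma 2.** *Let $B\subset\mathbb R^q\times\mathbb R^m$ be $\sigma$-compact. Let $A\in\mathbb R^{m\times q}$, $g\in\mathbb R^m$ and $h\in\mathbb R^q$ have independent standard normal entries, and put $d(v,z)=\big||v|g-z\big|+h\cdot v$. Then*
$$
\mathbb P\big(\exists (v,z)\in B:\ Av=z\big)\le 2\,\mathbb P\big(\exists (v,z)\in B:\ d(v,z)\le0\big).
$$

*Proof.* By taking increasing unions, we may assume that $B$ is compact and nonempty. Let $\gamma$ be a further independent standard normal, and define vectors in $\mathbb R^{m+1}$ by
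$$
X(v)=(Av,\ \gamma|v|),\qquad Y(v)=(|v|g,\ h\cdot v).
$$
Their covariances satisfy
$$
\mathbb E\,Y(v)Y(w)^T-\mathbb E\,X(v)X(w)^T=(|v||w|-v\cdot w)\begin{pmatrix}I_m&0\\0&-1\end{pmatrix}. \tag{2}
$$

Fix a dense sequence $(v_j,z_j)$ in $B$ and a number $\varepsilon>0$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,2\varepsilon]$ and to $1$ on $[3\varepsilon,\infty)$. For $(y,s)\in\mathbb R^m\times\mathbb R$ set
$$
\psi_j(y,s)=\chi\Big(\sqrt{|y-z_j|^2+\varepsilon^2}+s\Big).
$$
This function has bounded first and second derivatives. At each point its gradient has the form $c_j(a_j,1)$ with $c_j\ge0$ and $|a_j|\le1$. Consider
$$
\Psi_J(t)=\mathbb E\prod_{j\le J}\psi_j\big(\sqrt{1-t}\,X(v_j)+\sqrt t\,Y(v_j)\big),\qquad 0\le t\le1 .
$$
By Gaussian integration by parts, $\Psi_J'(t)$ is half the expected Hessian of the product, paired with the covariance difference (2). That difference vanishes for $v=w$, so
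$$
\Psi_J'(t)=\frac12\sum_{j\ne k}\big(|v_j||v_k|-v_j\cdot v_k\big)\,
\mathbb E\Big[c_jc_k\,(a_j\cdot a_k-1)\prod_{r\ne j,k}\psi_r\Big]\le0 .
$$
The sign follows from two uses of the Cauchy–Schwarz inequality.

If $\min_B d>3\varepsilon$, then every factor at $t=1$ equals $1$. If $Av=z$ for some $(v,z)\in B$ and also $\gamma\le0$, then by density some factor at $t=0$ vanishes once $J$ is large. Letting $J\to\infty$ in $\Psi_J(1)\le\Psi_J(0)$ therefore gives
$$
\mathbb P\big(\min_B d>3\varepsilon\big)\le1-\tfrac12\,\mathbb P\big(\exists (v,z)\in B:\ Av=z\big).
$$
Now let $\varepsilon\downarrow0$. ∎

Let $\phi_0$ denote the limiting value of $f_{rd}$, taken in probability. The remark after the proof covers its expression as a limit of expectations.

**Theorem 1.** *For every $n$, every $l$, and every deterministic $\sigma$-compact set $\mathcal S$ of paths,*
$$
\mathbb P(\mathcal S\text{ contains an exact path})\le2^l\,\mathbb P(\mathcal S\text{ contains a dual path}). \tag{3}
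$$
*In particular, $\mathbb P(f_{rp}=0)\le2^l\,\mathbb P(f_{rd}\le0)$. If $\alpha_1,\dots,\alpha_{l-1}$ is admissible, then*
$$
\phi_0>0\ \Longrightarrow\ \mathbb P(f_{rd}>0)\to1\ \Longrightarrow\ \mathbb P(f_{rp}>0)\to1\ \Longrightarrow\ \text{the network is injective}, \tag{4}
$$
*strongly for $\kappa=2$ and weakly for $\kappa=1$.*

*Proof.* For $0\le i\le l$, let $E_i$ be the event that some path in $\mathcal S$ has $d_j\le0$ for all $j\le i$ and $p_j=0$ for all $j>i$. The events $E_{i-1}$ and $E_i$ impose the same closed conditions on all layers other than $i$.

Condition on the Gaussians of those layers. The paths in $\mathcal S$ that meet these conditions form a $\sigma$-compact set. Its image $B$ under the continuous map taking a path to $(v_{i-1},z_i)$ is also $\sigma$-compact. Lemma 2 applied to $B$ gives $\mathbb P(E_{i-1})\le2\,\mathbb P(E_i)$, and (3) follows.

Take $\mathcal S=\mathcal B$. By Lemma 1(a), the left side of (3) is $\mathbb P(f_{rp}=0)$. A dual path in $\mathcal B$ makes every term of the second sum in (1) nonpositive, so it forces $f_{rd}\le0$. This proves the second assertion and the middle implication of (4). The first implication follows from convergence in probability, and the last is Lemma 1(b). ∎

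**Remark (expectations).** In [1], $\phi_0$ is written as $\lim\mathbb E f_{rd}$ and concentration is invoked. Theorem 1 also holds under either way of reading this formula.

*Literally*, $\mathbb E f_{rd}=-\infty$ for $l\ge2$, so the first implication is vacuous. To see this, take $z_{l-1}=te_1$ and all other $z_i=0$. As $t\to\infty$, the dual objective has slope $n^{-l/2}(\sqrt n+|g^{(l)}|+h^{(l)}_1)$, which is negative with positive probability.

*With the usual truncation* $|z_i|\le Rn^{i/2}$, for a large constant $R$, $f_{rd}$ becomes an $O(n^{-1/2})$-Lipschitz function of the Gaussians. The Gaussian Poincaré inequality says that an $L$-Lipschitz function of independent standard normals has variance at most $L^2$. Thus $\lim\mathbb E f_{rd}>0$ gives $f_{rd}>0$ whp, and (3) excludes exact paths from the truncated set. Whp every exact path satisfies the truncation, since $\|A^{(i)}\|_{\rm op}=O(\sqrt n)$. So (4) holds again.

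### 3.3 Handling the random dual

By (3), explicit bounds only require ruling out dual paths. The condition $d_i\le 0$ places $z_i/|v_{i-1}|$ in a ball around $g^{(i)}$. The next lemma shows that the radius of this ball barely grows from layer to layer.

**Lemma 3.** *For $g,h\in\mathbb R^m$, put $g_\theta=g\cos\theta+h\sin\theta$ and*
$$
\Delta(g,h)=\max_\theta|(g_\theta)_+|^2-|g_+|^2 .
$$
*If $y\in\mathbb R^m$, $y_+\ne0$ and $u=y_+/|y_+|$, then*
$$
(h\cdot u)^2\le|g-y|^2+\Delta(g,h). \tag{5}
$$
*For independent standard Gaussian vectors $g,h$, one has $\mathbb E\,\Delta(g,h)\le2\pi\sqrt{2m}$.*

*Proof.* Checking each coordinate separately gives the first inequality in
$$
|g-y|^2\ \ge\ |g_+|^2-2g\cdot y_++|y_+|^2\ \ge\ |g_+|^2-(g\cdot u)^2,
$$
and completing the square gives the second. Since $u$ is a nonnegative unit vector,
$$
(g\cdot u)^2+(h\cdot u)^2=\big(\max_\theta g_\theta\cdot u\big)^2\le\max_\theta|(g_\theta)_+|^2 .
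$$
Together these prove (5).

The derivative of $|(g_\theta)_+|^2$ in $\theta$ is $2(g_\theta)_+\cdot g_{\theta+\pi/2}$. Its second moment is $2m$, because $g_\theta$ and $g_{\theta+\pi/2}$ are independent standard Gaussian vectors. Integrating its absolute value over $[0,2\pi]$ gives the bound on $\mathbb E\Delta$. ∎

For a standard normal $G$, one integration by parts gives
$$
\mu:=\mathbb E\min(G_+,1)^2=\frac12-\frac1{\sqrt{2\pi e}}>0.258 .
$$

**Theorem 2.** *If $\alpha_1,\dots,\alpha_{l-1}$ is admissible and $\alpha_l>(1+\kappa)/\mu$, then $f_{rp}>0$ whp and the network is injective. Hence, at every depth and for every admissible sequence, the weak capacity is at most $2/\mu<7.76$ and the strong capacity is at most $3/\mu<11.63$.*

*Proof.* Let $\mathcal S$ be the $\sigma$-compact set of paths in $\mathcal B$ with $v_1,\dots,v_{l-1}\ne0$. Admissibility at $\bar x=0$ shows that whp every exact path in $\mathcal B$ lies in $\mathcal S$. By (3) and Lemma 1, it suffices to show that whp $\mathcal S$ contains no dual path.

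Given such a path, put $y_i=z_i/|v_{i-1}|$ and $\rho_i=|g^{(i)}-y_i|$. The condition $d_i\le0$ gives
$$
\rho_i\le\big|h^{(i)}\cdot v_{i-1}\big|\big/|v_{i-1}| .
$$
In particular $\rho_1\le|h^{(1)}|$. For $i<l$, the vectors $v_i$ and $(y_i)_+$ have the same direction, so Lemma 3 gives
$$
\rho_{i+1}^2\le\rho_i^2+\Delta\big(g^{(i)},h^{(i+1)}\big).
$$

Fewer than $\kappa n$ coordinates of $y_l$ are positive. Every other coordinate $j$ contributes at least $(g^{(l)}_j)_+^2$ to $\rho_l^2$. Therefore
$$
\sum_{j=1}^{m_l}\min\big((g^{(l)}_j)_+,1\big)^2-\kappa n\ \le\ \rho_l^2\ \le\ |h^{(1)}|^2+\sum_{i=1}^{l-1}\Delta\big(g^{(i)},h^{(i+1)}\big). \tag{6}
$$
The two outer expressions do not depend on the path. After division by $n$, the left one tends in probability to $\alpha_l\mu-\kappa>1$, by the law of large numbers. The right one tends to $1$, by the law of large numbers and Lemma 3. So whp no path satisfies (6). ∎

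Induction on $l$, starting from the identity map $F_0$, gives a consequence with no admissibility assumption: *a Gaussian ReLU network of any fixed depth with all $\alpha_i\ge11.63$ is whp injective on $\mathbb R^n$.*

The cutoff $1$ in (6) was chosen for its closed form. With a cutoff $s>0$, the same proof gives the bound $(1+\kappa s^2)/\mathbb E\min(G_+,s)^2$. This is about $7.648$ for $\kappa=1$, $s=1.12$, and about $11.593$ for $\kappa=2$, $s=0.95$.

## 4 Conclusion

The theorem of [1] follows from a dimension count and one Gaussian interpolation, applied to each layer in turn. Keeping the layers' constraints separate also reduces the capacity computation to the single estimate (6). The resulting bounds show that the growth with depth in the tables of [1] comes from the method of bounding: after a sufficiently wide first layer, no further expansion is needed.

Our comparison is one-sided, and we do not claim that the constants are sharp. As in [1], the depth is held fixed while $n\to\infty$.
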